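# A Tight Emulation-Based Stability Condition for Nonlinear Weakly Hard Real-Time Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear sampled-data systems with zero-order hold whose dropouts obey a weakly hard real-time (WHRT) constraint. Hertneck, Linsenmayer and Allgöwer (2020) derived a sufficient stability condition from finitely many Lyapunov inequalities for an emulated controller. When these inequalities share the same functions and differ only in their parameters, we determine the best exponential rate that they imply. For the three standard types of WHRT constraints, the stability test becomes one scalar inequality, with no separate limit on the duration of a dropout burst. If one inequality has a positive decay rate, the test defines a threshold $h^*$ for the sampling period. Below $h^*$, every system that satisfies the inequalities is globally asymptotically stable. Above $h^*$, some smooth planar system satisfies them and has an unbounded solution. For the example of the earlier paper, with unchanged parameters, the certified sampling period rises from 0.195 s to 0.288 s.

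**Keywords:** sampled-data systems, weakly hard real-time constraints, emulation, non-monotonic Lyapunov functions

## 1. Introduction

A controller that shares a processor or a network with other tasks occasionally fails to deliver its input. WHRT constraints (Bernat et al., 2001) describe such failures by restricting the loss patterns in every window of a fixed length. For linear plants, stability under these constraints has been studied by Blind and Allgöwer (2015), Linsenmayer et al. (2021) and Vreman et al. (2021), among others. Gaukler et al. (2019) obtain a closed-form test from one growth factor for successful steps and one for failed steps.

For nonlinear plants, a common starting point is the emulation technique of Carnevale et al. (2007) and Nešić et al. (2009). Hertneck et al. (2020) use it to bound the change of a Lyapunov function between two arriving inputs. Their main theorem guarantees stability if these bounds give a net decrease along all walks of a prescribed cost in a WHRT graph. The condition is only sufficient. It uses a single parameter set on each interval between arrivals, and each interval must be shorter than a certain time, however rarely it occurs.

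Several later works address parts of this picture. Hertneck et al. (2021) continue the WHRT analysis with a focus on efficiency. Hertneck and Allgöwer (2021) select among several parameter sets, one per interval, for self-triggered control. Heijmans et al. (2021) enlarge the admissible transmission interval under a reverse average dwell-time condition, and Hertneck and Allgöwer (2023) show that such conditions permit arbitrarily long intervals. To our knowledge, these results are sufficient conditions, and the largest sampling period that the emulation inequalities can guarantee under a WHRT constraint has not been determined.

In this paper, we determine that period for any finite family of parameter sets that share the same Lyapunov and auxiliary functions and include a positive decay rate. The main step is an explicit formula for the worst-case growth of the Lyapunov function over an interval of any length. It is obtained by switching between parameter sets within the interval, and we show that smooth planar sampled-data systems come arbitrarily close to it. The logarithm of the growth is convex in the interval length. This identifies the worst dropout pattern and removes the need for a graph for the standard constraints. The resulting sampling period can exceed that of Hertneck et al. (2020) by an arbitrarily large factor.

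Section 2 introduces the setup, and Section 3 treats a single interval between arrivals. Section 4 contains the stability results, Section 5 an example and Section 6 the conclusion. The proofs are in the appendices.

**Notation.** We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The Euclidean norm is $\|\cdot\|$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2. Setup

### 2.1 Control System

The plant is $\dot x=f_p(x,u)$, where $f_p$ is continuously differentiable and $f_p(0,0)=0$. The feedback $\kappa$ is continuous with $\kappa(0)=0$, and the sampling period is $h>0$.

A binary sequence $\nu$ with $\nu_0=1$ records whether an input arrives at time $kh$ ($\nu_k=1$) or is lost ($\nu_k=0$). The arrival times are $0=\tau_0<\tau_1<\dots$, and we call the integers $l_j=(\tau_j-\tau_{j-1})/h$ the *gaps* of $\nu$.

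On $[\tau_j,\tau_{j+1})$, the actuator applies $u=\kappa(x(\tau_j))$. With $e(t)=x(\tau_j)-x(t)$ and $f(x,e)=f_p(x,\kappa(x+e))$, the closed loop is

$$\dot x=f(x,e),\qquad \dot e=-f(x,e),\qquad e(\tau_j)=0, \tag{1}$$

where $x$ is continuous and $x(0)=x_0$.

### 2.2 Dropout Constraints

For $1\le n\le m$, we use the following three constraint types of Bernat et al. (2001), and we associate two integers $p$ and $w$ with each.

| $\eta$ | Every window of $m$ consecutive slots contains | $p$ | $w$ |
|---|---|---|---|
| $\binom nm$ | at least $n$ successes | $n$ | $m-n$ |
| $\left\langle{n\atop m}\right\rangle$ | $n$ consecutive successes | $n$ | $(m-2n+1)_+$ |
| $\overline{\left\langle{n\atop m}\right\rangle}$ | no $n$ consecutive losses | $1$ | $n-1$ |

More general constraints can be described by a finite directed graph $\mathcal G$ that has positive integer edge labels and at least one cycle. A sequence $\nu$ is *generated* by $\mathcal G$ if its gaps are the labels along an infinite walk. The graph is a WHRT graph for $\eta$ if it generates every sequence that satisfies $\eta$ (Linsenmayer et al., 2021).

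### 2.3 Lyapunov Inequalities

The *data* $\mathcal D$ consist of a number $L>0$ and pairs $(\epsilon_i,\gamma_i)\in\mathbb R\times(0,\infty)$, $i=1,\dots,N$, with $\epsilon_1>\dots>\epsilon_N$.

**Assumption 1.** There are locally Lipschitz functions $V$ and $W$, each bounded above and below by $\mathcal K_\infty$ functions of the norm, and a continuous function $H\ge0$, such that

$$\langle\nabla W^2(e),-f(x,e)\rangle\le 2W(e)\big(LW(e)+H(x)\big) \tag{2}$$

for all $x$ and almost all $e$, and

$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon_iV(x)-H^2(x)+\gamma_i^2W^2(e),\qquad i=1,\dots,N, \tag{3}$$

for all $e$ and almost all $x$.

This is Assumption 11 of Hertneck et al. (2020), imposed for several parameter sets with the same $W$ and $H$, as in their example. Only the smallest $L$ then matters. Of two pairs with equal $\epsilon_i$, only the smaller $\gamma_i$ matters, so the strict ordering is no restriction. Remark 6 treats parameter sets with different functions.

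### 2.4 Problem Statement

Let $\Sigma(\mathcal D)$ be the class of all systems (1), of any dimension, that satisfy Assumption 1. Given a dropout constraint, we seek the best exponential bound on $V$ that holds throughout $\Sigma(\mathcal D)$. We also seek the supremum of the sampling periods for which the whole class is globally asymptotically stable.

## 3. Emulation over Intervals of Arbitrary Length

For a probability vector $\theta\in\mathbb R^N$, let $\epsilon_\theta=\sum_i\theta_i\epsilon_i$ and $\gamma_\theta=(\sum_i\theta_i\gamma_i^2)^{1/2}$. Define

$$Q_\theta(\phi)=\phi^2+2L\phi+\gamma_\theta^2,\qquad D_\theta(\phi)=Q_\theta(\phi)+\epsilon_\theta\phi. \tag{4}$$

We write $Q_i$ and $D_i$ when $\theta$ is the $i$th unit vector. Let

$$\bar\lambda=\min_\theta\max\{-\epsilon_\theta,\;2(L+\gamma_\theta)\},\qquad I=\{i:\epsilon_i>-\bar\lambda\}. \tag{5}$$

Then $\bar\lambda>2L$ and $\bar\lambda\ge-\epsilon_1$. In the usual case that $\epsilon_i\ge-2(L+\gamma_i)$ for all $i$, we simply have $\bar\lambda=2(L+\min_i\gamma_i)$.

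If $I$ is empty, which cannot happen for $\epsilon_1>0$, we set $c(T)=-\epsilon_1T$. Otherwise $1\in I$, and Appendix A shows that $D_i>0$ on $[0,\infty)$ for all $i\in I$. We then define

$$\rho_\lambda(\phi)=\max_{i\in I}\frac{\lambda+\epsilon_i}{D_i(\phi)},\qquad \Phi(\lambda)=\int_0^\infty\rho_\lambda(\phi)\,d\phi, \tag{6}$$

and, for $T\ge0$,

$$c(T)=\max_{-\epsilon_1\le\lambda\le\bar\lambda}\big(\lambda T-\Phi(\lambda)\big). \tag{7}$$

The maximizing index in (6) changes only at roots of quadratic polynomials. Hence $\Phi(\lambda)$ is a finite sum of elementary integrals, and (7) is a concave maximization in one variable. As a maximum of affine functions, $c$ is convex. Moreover, $c(0)=0$, because $\Phi\ge0$ and $\Phi(-\epsilon_1)=0$.

The next two propositions show that $e^{c(T)}$ is the worst-case growth factor of $V$ over an interval of length $T$. In both, the arrival times need not be multiples of $h$.

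**Proposition 2.** For every system in $\Sigma(\mathcal D)$, the solution exists on each interval between arrivals, whatever its length, and

$$V(x(t))\le e^{c(t-\tau_j)}V(x(\tau_j)),\qquad \tau_j\le t\le\tau_{j+1}. \tag{8}$$

Moreover, with $k_0=\max\{-\epsilon_1,Q_1(1)\}$,

$$V(x(t))+W^2(e(t))\le e^{k_0(t-\tau_j)}V(x(\tau_j)),\qquad \tau_j\le t<\tau_{j+1}. \tag{9}$$

*Proof.* See Appendix A.

**Proposition 3.** Let $T_1,\dots,T_J>0$ and $\zeta>0$. There are a system in $\Sigma(\mathcal D)$, with $x,u\in\mathbb R^2$, $f_p\in C^\infty$ and $\kappa(x)=x$, and an initial state $x_0\ne0$, such that

$$V(x(\tau_J))\ge\exp\Big(\sum_{j=1}^Jc(T_j)-\zeta\Big)V(x_0)$$

when $\tau_j-\tau_{j-1}=T_j$ for $j\le J$. If $\sum_jc(T_j)>0$, they can be chosen such that the solution is unbounded when these interval lengths are repeated periodically.

*Proof.* See Appendix B.

The proof of Proposition 2 uses the function $V+\phi(t)W^2$ with a Riccati weight $\phi$, as in Carnevale et al. (2007) and Nešić et al. (2009). A weight that stays constant during long outages also appears in Dolk et al. (2017). Formulas (5)–(7) supply the optimal level at which to hold the weight and the optimal times at which to change the parameter set.

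For a single pair $(\epsilon,\gamma)$ with $\epsilon>0$, the formula is particularly simple. The bound of Nešić et al. (2009) can be written as

$$T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\phi}{\phi^2+2\Lambda\phi+\gamma^2}.$$

With $T^*=T_{\max}(\gamma,L+\epsilon/2)$, we have $\Phi(\lambda)=(\lambda+\epsilon)T^*$, and therefore

$$c(T)=-\epsilon T+(2L+2\gamma+\epsilon)(T-T^*)_+ . \tag{10}$$

## 4. Stability Results

### 4.1 A Tight Stability Condition

For a constraint $\eta$ from Section 2.2, the *admissible* sequences are those that satisfy $\eta$, and we set

$$\mu(h)=\frac{(p-1)\,c(h)+c\big((w+1)h\big)}{(p+w)\,h}. \tag{11}$$

For a graph $\mathcal G$, the admissible sequences are those generated by $\mathcal G$, and we set

$$\mu(h)=\max_C\frac{\sum_{l\in C}c(lh)}{\sum_{l\in C}lh}. \tag{12}$$

Here $C$ ranges over the simple cycles, and the sums run over the labels of their edges. Cycle means of this kind are classical, cf. Karp (1978).

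**Theorem 4.** Let $\mathcal D$ be data with $\epsilon_1>0$. Let the admissible sequences and $\mu$ be given in one of the two ways above. Then the following hold for every $h>0$.

1. There is a constant $M$, depending only on $\mathcal D$, $h$ and the constraint or graph, such that
$$V(x(t))+W^2(e(t))\le Me^{\mu(h)t}V(x_0),\qquad t\ge0, \tag{13}$$
for all systems in $\Sigma(\mathcal D)$, all $x_0$ and all admissible sequences. In particular, if $\mu(h)<0$, the origin of (1) is globally asymptotically stable, uniformly over the admissible sequences.
2. Statement 1 is false if $\mu(h)$ is replaced in (13) by any smaller number.
3. If $\mu(h)>0$, some smooth planar system in $\Sigma(\mathcal D)$ has an unbounded solution under a periodic admissible sequence.

Furthermore, there is a unique $h^*\in(0,\infty)$ such that $\mu(h)<0$ for $h<h^*$ and $\mu(h)>0$ for $h>h^*$.

*Proof.* See Appendix C.

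For example, the stability condition for $\eta=\binom nm$ is

$$(n-1)\,c(h)+c\big((m-n+1)h\big)<0.$$

It takes two evaluations of $c$, whatever the window length. For one parameter set, it can be solved for $h$.

**Corollary 5.** Let $\mathcal D$ have a single pair $(\epsilon,\gamma)$ with $\epsilon>0$, and let $\vartheta=\epsilon/(2L+2\gamma+\epsilon)$. For each of the three constraint types,

$$h^*=\frac{T_{\max}(\gamma,L+\epsilon/2)}{\max\big\{\,w+1-\vartheta(p+w),\;(1-\vartheta)(p+w)/p\,\big\}}. \tag{14}$$

*Proof.* By (10), $\mu(h)<0$ is equivalent to

$$(p-1)(h-T^*)_++((w+1)h-T^*)_+<\vartheta(p+w)h.$$

The left side equals $\max\{0,\,(w+1)h-T^*,\,(p+w)h-pT^*\}$. Solving for $h$ gives (14). ∎

### 4.2 Comparison with Earlier Conditions

By statement 3, no criterion for (1) that relies only on Assumption 1 and the dropout constraint can certify global asymptotic stability for any $h>h^*$. This includes criteria based on average dwell times or on other Lyapunov constructions. We compare in detail only with Theorem 14 of Hertneck et al. (2020).

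That theorem selects, for each possible gap $l$, a pair $(\epsilon_i,\gamma_i)$ and a number $\Lambda_l>0$ with $lh<T_{\max}(\gamma_i,\Lambda_l)$. It assigns to the gap the exponent

$$d_l=lh\max\{-\epsilon_i,\,2(L-\Lambda_l)\}.$$

The exponents must have a negative sum along every walk of a WHRT graph that stops as soon as its labels add up to at least a given number.

The bound with exponent $d_l$ is valid throughout $\Sigma(\mathcal D)$. It follows from (A.4) below with $\dot\phi=-(\phi^2+2\Lambda_l\phi+\gamma_i^2)$. Proposition 3 therefore gives $c(lh)\le d_l$.

Now suppose that the earlier condition holds. Repeat any cycle indefinitely and cut the resulting walk into walks of the kind just described. There are finitely many of these, so the partial sums of the $d_l$ tend to $-\infty$. The cycle thus has $\sum c(lh)<0$. Hence the earlier condition implies $\mu(h)<0$ in (12).

The improvement is not bounded by any constant factor. Since $T_{\max}(\gamma,\Lambda)<\pi/(2\gamma)$ for $\Lambda>0$, the earlier theorem requires

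$$h<\frac{\pi}{2(w+1)\min_i\gamma_i}. \tag{15}$$

Take a single pair with $\epsilon>0$, and let $\eta=\binom{m-w}{m}$ with $m\ge(w+1)/\vartheta$. Then (14) gives $h^*>T^*$ for every $w$, whereas the right side of (15) tends to zero as $w\to\infty$.

**Remark 6.** If the parameter sets come with different functions $W$ and $H$, one can group them accordingly and use the minimum of the functions $c$ of the groups in (12). Statement 1 remains true, because its proof for graphs uses only (8) and (9). The comparison above also remains true, so the earlier theorem is recovered in this case too. We do not claim statements 2 and 3 for such data.

**Remark 7.** Tightness refers to the class $\Sigma(\mathcal D)$ and to global stability. A particular plant may tolerate larger sampling periods. Further information, such as linearity of the plant or symmetry of $W$, may allow one to prove this. At $h=h^*$, Theorem 4 gives stability and excludes a decay rate that is uniform over the class, but it does not decide attractivity.

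## 5. Example

We take the example of Hertneck et al. (2020), which goes back to Nešić et al. (2009):

$$\dot x=x^2-x^3+u,\qquad \kappa(x)=-2x.$$

We keep their functions

$$V(x)=\tfrac12x^4-\tfrac23x^3+2x^2,\qquad W(e)=|e|,\qquad H(x)=|2x-x^2+x^3|,$$

their value $L=2$, and their four pairs

$$(\epsilon_i,\gamma_i)=(1.5,\,5.77),\quad(0.5,\,2.38),\quad(-2,\,2),\quad(-4,\,2).$$

Minimizing over $e$ shows that (3) is equivalent to $\epsilon_iV\le(1-4/\gamma_i^2)H^2$. Since $H^2$ has higher degree than $V$, every valid pair has $\gamma_i\ge2$. With these functions, (15) therefore limits the earlier theorem to $h<\pi/(4(w+1))$, for any choice of pairs.

The following numerical values are rounded. We have $\bar\lambda=8$. For $\lambda=8$, the maximum in (6) is attained by $i=1$ for $\phi>17.270$, by $i=3$ for $0.0014<\phi<3.9986$, and by $i=2$ otherwise. This gives

$$c(T)=8T-3.8550\qquad\text{for }T\ge0.569.$$

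Evaluating (7) for the short intervals yields the following values.

| $\eta$ | $h$ in s | $c(h)$ | $(p-1)c(h)+c((w+1)h)$ |
|---|---|---|---|
| $\binom{17}{20}$ | 0.288 | −0.33606 | −0.016 |
| $\binom{17}{20}$ | 0.289 | −0.33624 | +0.013 |
| $\binom{170}{200}$ | 0.236 | −0.32442 | −0.15 |
| $\binom{170}{200}$ | 0.237 | −0.32468 | +0.05 |

For $\binom{17}{20}$, Hertneck et al. (2020) certify 0.195 s. Theorem 4 certifies 0.288 s from the same data and shows that these data cannot certify 0.289 s. For $\binom{170}{200}$, the earlier theorem is limited to $\pi/124\approx0.025$ s, while Theorem 4 certifies 0.236 s.

## 6. Conclusion

For a finite family of emulation inequalities with common functions, we have found the worst-case growth of the Lyapunov function between two arriving inputs. If one inequality has a positive decay rate, this yields the optimal guaranteed convergence rate and the exact sampling threshold under WHRT constraints. For the three standard constraint types, the worst pattern is a periodically repeated burst of losses. The corresponding threshold for smaller classes, for instance when $W$ is a norm, is left open.

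## Appendix A. Proof of Proposition 2

*Step 1: the maximizer in (7).* Suppose that $I$ is nonempty. For $i\in I$, (5) gives $\bar\lambda\le2(L+\gamma_i)$. Hence, for $\lambda<\bar\lambda$ and $\phi\ge0$,

$$Q_i(\phi)-\lambda\phi=(\phi-\gamma_i)^2+\big(2(L+\gamma_i)-\lambda\big)\phi>0. \tag{A.1}$$

The choice $\lambda=-\epsilon_i$ shows that $D_i>0$ on $[0,\infty)$. Thus $1/D_i$ is integrable, and $\Phi$ is finite and Lipschitz continuous.

For $i\ne k$, the polynomial $(\lambda+\epsilon_i)D_k-(\lambda+\epsilon_k)D_i$ has leading coefficient $\epsilon_i-\epsilon_k\ne0$. For fixed $\lambda$, the maximizing index $i_\lambda(\phi)$ in (6) is therefore unique and locally constant outside a finite set of values of $\phi$. By dominated convergence,

$$\Theta(\lambda)=\int_0^\infty\frac{d\phi}{D_{i_\lambda(\phi)}(\phi)}$$

is continuous in $\lambda$. Using the index $i_\lambda$ in the integrand of $\Phi(\lambda')$ gives

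$$\Phi(\lambda')\ge\Phi(\lambda)+(\lambda'-\lambda)\Theta(\lambda). \tag{A.2}$$

In particular, $\Theta$ is nondecreasing. For every $T>0$, we can thus choose $\lambda$ according to one of three cases:

- (a) $T\le\Theta(-\epsilon_1)$ and $\lambda=-\epsilon_1$;
- (b) $T=\Theta(\lambda)$ and $-\epsilon_1<\lambda<\bar\lambda$;
- (c) $T\ge\Theta(\bar\lambda)$ and $\lambda=\bar\lambda$.

In each case, $(\lambda'-\lambda)(T-\Theta(\lambda))\le0$ for all $\lambda'\in[-\epsilon_1,\bar\lambda]$. By (A.2), $c(T)=\lambda T-\Phi(\lambda)$.

For any $\lambda\in[-\epsilon_1,\bar\lambda]$, define the weight $\phi:(0,\Theta(\lambda)]\to[0,\infty)$ by

$$t=\int_{\phi(t)}^\infty\frac{ds}{D_{i_\lambda(s)}(s)},$$

and put $i(t)=i_\lambda(\phi(t))$. The weight decreases from $\infty$ to $0$, and $\phi(t)=O(1/t)$ as $t\to0$. It satisfies

$$\dot\phi=-D_{i(t)}(\phi),\qquad -\int_0^{\Theta(\lambda)}\epsilon_{i(t)}\,dt=\lambda\Theta(\lambda)-\Phi(\lambda). \tag{A.3}$$

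The differential equation holds except at finitely many times. The integral identity follows by substitution in (6).

*Step 2: a differential inequality.* Shift $\tau_j$ to zero, and let $v=V(x)$ and $q=W^2(e)$ along the solution. By continuity of the other terms, (2) and (3) extend to all generalized gradients (Clarke, 1983, Theorem 2.5.1). They therefore bound $\dot q$ and $\dot v$ at almost every time.

Average (3) with weights $\theta$ and use $2\phi WH-H^2\le\phi^2W^2$. For every $\phi\ge0$, this gives

$$\dot v+\phi\dot q\le-\epsilon_\theta v+Q_\theta(\phi)q=-\epsilon_\theta(v+\phi q)+D_\theta(\phi)q. \tag{A.4}$$

For $\phi=1$ and the first pair, we obtain $\frac{d}{dt}(v+q)\le k_0(v+q)$. This proves (9) and excludes finite escape times.

Next, let $\theta$ be a minimizer in (5). Since $Q_\theta(\gamma_\theta)=2(L+\gamma_\theta)\gamma_\theta$, (A.4) yields

$$\tfrac{d}{dt}(v+\gamma_\theta q)\le\bar\lambda\,(v+\gamma_\theta q). \tag{A.5}$$

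If $I$ is empty, then $\bar\lambda=-\epsilon_1$, and (A.5) proves (8).

*Step 3: proof of (8) for nonempty $I$.* Fix a time $T>0$ in the interval. Choose $\lambda$ and $\phi$ as in Step 1, and let $U=v+\phi q$. Since $W$ is locally Lipschitz and $e(0)=0$, we have $q(t)=O(t^2)$. Hence $U(t)\to v(0)$ as $t\to0$. By (A.3) and (A.4), $\dot U\le-\epsilon_{i(t)}U$ almost everywhere.

In case (a), $i(t)\equiv1$, so $v(T)\le U(T)\le e^{-\epsilon_1T}v(0)$. In case (b), (A.3) gives $v(T)\le e^{\lambda T-\Phi(\lambda)}v(0)$.

In case (c), we hold $\phi$ constant for the time $T-\Theta(\bar\lambda)$ when it reaches $\gamma_\theta$, and then let it continue. During this pause, $\dot U\le\bar\lambda U$ by (A.5). The total exponent is

$$\bar\lambda\Theta(\bar\lambda)-\Phi(\bar\lambda)+\bar\lambda\big(T-\Theta(\bar\lambda)\big)=c(T).$$

Thus (8) holds in all three cases. ∎

## Appendix B. Proof of Proposition 3

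We first find worst-case time profiles for $V$, $W$ and $H$, and then construct a plant that follows them. Let

$$\psi(v,r)=\min_{1\le k\le N}(-\epsilon_kv+\gamma_k^2r^2).$$

For a nonnegative input $b\in L^2(0,T)$, consider

$$\dot r=Lr+b,\qquad \dot v=\psi(v,r)-b^2,\qquad r(0)=0,\quad v(0)=1. \tag{B.1}$$

*Step 1: extremal profiles.* We show that there are inputs for which $v>0$ on $[0,T]$ and $\ln v(T)$ is arbitrarily close to $c(T)$. If $I$ is empty or case (a) applies, the input $b=0$ gives $\ln v(T)=-\epsilon_1T=c(T)$.

Otherwise, take $\lambda\in(-\epsilon_1,\bar\lambda)$ and the corresponding functions $\phi$ and $i=i(t)$ from Appendix A. Let $\dot U=-\epsilon_iU$ with $U(0)=1$, and define

$$q=\rho_\lambda(\phi)U,\qquad v=U-\phi q=\frac{Q_i(\phi)-\lambda\phi}{D_i(\phi)}\,U,\qquad r=\sqrt q,\qquad b=\phi r. \tag{B.2}$$

These functions are continuous for $t>0$. We have $q>0$, and $v>0$ by (A.1). Since $\phi^2\rho_\lambda(\phi)$ is bounded, $b$ is bounded and $(v,r)\to(1,0)$ as $t\to0$.

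Using $\rho_\lambda'=-\rho_\lambda D_i'/D_i$ and $\dot\phi=-D_i$, we find

$$\dot q=(D_i'(\phi)-\epsilon_i)q=2(\phi+L)q,\qquad \dot v=-\epsilon_iv+\gamma_i^2q-\phi^2q. \tag{B.3}$$

Thus (B.1) holds, provided that $i$ attains the minimum in $\psi(v,r)$. To verify this, write

$$-\epsilon_kv+\gamma_k^2q=\Delta_kU+\lambda U-(\phi^2+2L\phi)q,\qquad \Delta_k=\rho_\lambda(\phi)D_k(\phi)-\lambda-\epsilon_k .$$

Since $\Delta_i=0$, we must show that $\Delta_k\ge0$ for all $k$. For $k\in I$, this follows from (6). For $k\notin I$, we have $\lambda+\epsilon_k<0$, so it is clear if $D_k(\phi)\ge0$.

If $D_k(\phi)<0$, then $\phi>0$, and there is a probability vector $\theta$ supported on $\{i,k\}$ with $\theta_k>0$ and $D_\theta(\phi)=0$. For this vector,

$$-\epsilon_\theta=Q_\theta(\phi)/\phi\ge2(L+\gamma_\theta).$$

Hence $-\epsilon_\theta\ge\bar\lambda>\lambda$ by (5), and $\theta_k\Delta_k=-\lambda-\epsilon_\theta>0$.

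We have obtained a positive solution of (B.1) with $\ln v(\Theta(\lambda))=\lambda\Theta(\lambda)-\Phi(\lambda)$. This settles case (b).

In case (c), take $\max\{2L,-\epsilon_1\}<\lambda<\bar\lambda$, so that $\Theta(\lambda)\le T$. Hold $\phi$ at $\phi_0=\lambda/2-L$ for the time $T-\Theta(\lambda)$. During this pause, let $\dot U=\lambda U$ and retain (B.2). Then $\dot q=\lambda q$ and $\dot v=\lambda v$. The equations (B.3) still hold, because $\lambda=2(\phi_0+L)$ and

$$(\lambda+\epsilon_i)v=(Q_i(\phi_0)-\lambda\phi_0)q=(\gamma_i^2-\phi_0^2)q.$$

Now $\ln v(T)=\lambda T-\Phi(\lambda)$, which tends to $c(T)$ as $\lambda\to\bar\lambda$.

*Step 2: smooth profiles with strict inequalities.* Choose an input from Step 1 such that $v>0$ and $\ln v(T)>c(T)-\zeta/J$. The function $\psi$ is Lipschitz in $(v,r^2)$. By Gronwall's inequality, the solution of (B.1) therefore depends continuously, in the supremum norm, on $b\in L^2$ and on a constant added to $\dot v$.

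Both properties of $v$ thus persist if we replace $b$ by a nearby nonnegative continuous function that vanishes at $0$ and $T$, and subtract a small positive constant from the equation for $\dot v$. The resulting $v$ and $r$ are continuously differentiable. For all sufficiently small $\beta>0$, they satisfy

$$0\le\dot r<Lr+b+\beta\sqrt v,\qquad \dot v<\psi(v,r)-(b+\beta\sqrt v)^2$$

on $[0,T]$.

Fix such a $\beta$. Approximate $v$ and $r$ in the $C^1$ norm by polynomials with the same initial values and with $\dot r>0$, and set $a=\beta+b/\sqrt v$. For a close enough approximation, we retain $v>0$ and $\ln v(T)>c(T)-\zeta/J$, and we obtain

$$0<\dot r<Lr+a\sqrt v,\qquad \dot v<\psi(v,r)-a^2v\qquad\text{on }[0,T]. \tag{B.4}$$

The function $a$ is continuous and positive, with $a(0)=a(T)=\beta$.

*Step 3: a planar curve.* Construct such profiles $(v_j,r_j,a_j)$ for $T_1,\dots,T_J$ with a common $\beta$. The inequalities (B.4) are invariant under $(v,r)\mapsto(s^2v,sr)$ for $s>0$. We may therefore rescale the profiles so that $v_1(0)=1$ and $v_{j+1}(0)=v_j(T_j)$.

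For $t\in[\tau_{j-1},\tau_j]$, define

$$\xi_1(t)=\sqrt{v_j(t-\tau_{j-1})},\qquad \xi_2(t)=\xi_2(\tau_{j-1})+r_j(t-\tau_{j-1}),\qquad a(t)=a_j(t-\tau_{j-1}).$$

Let $R=\xi_1(\tau_J)$. Then $\ln R^2>\sum_jc(T_j)-\zeta$.

If $\sum_jc(T_j)\le0$, take $\xi_2(0)=1$. Otherwise, we may assume $\zeta<\sum_jc(T_j)$, so that $R>1$, and we take

$$\xi_2(0)=\frac{\sum_jr_j(T_j)}{R-1}.$$

In this second case, $\xi(\tau_J)=R\,\xi(0)$. We extend the curve to all $t\ge0$ by $\xi(t+\tau_J)=R\,\xi(t)$ and $a(t+\tau_J)=a(t)$. The extended curve is unbounded.

In both cases, $\xi_2$ is positive and strictly increasing, and $a$ is continuous with range $[\underline a,\overline a]\subset(0,\infty)$. Hence there is a continuous function $A:\mathbb R\to[\underline a,\overline a]$ with $A(\xi_2(t))=a(t)$.

*Step 4: the functions $V$, $W$ and $H$.* For $\delta>0$, let

$$G(x)=\big(x_1^2+\delta^2(x_2)_+^2+\delta^{-2}(x_2)_-^2\big)^{1/2},$$

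and set

$$V=G^2,\qquad W=\delta G,\qquad H(x)=A(x_2)G(x).$$

The function $G$ is convex, positively homogeneous, and bounded above and below by positive multiples of the norm. Its square is continuously differentiable. Subadditivity gives $\langle\nabla W(e),y\rangle\le W(y)$ for $e\ne0$, and (2) is trivial at $e=0$.

Consequently, (2) and (3) hold at $(x,e)$ whenever the vector $F=f(x,e)$ satisfies

$$W(-F)\le LW(e)+H(x),\qquad \langle\nabla V(x),F\rangle\le\psi(V(x),W(e))-H^2(x). \tag{B.5}$$

For fixed $(x,e)$, the set of such vectors $F$ is convex. We exhibit two kinds of them.

First, let $\alpha=(|\epsilon_1|+\overline a^{\,2})/2$ and $\delta\le\underline a/\alpha$. Then $F=-\alpha x$ satisfies (B.5) at every $(x,e)$. Indeed, $W(\alpha x)=\delta\alpha G(x)\le H(x)$, and

$$\langle\nabla V(x),-\alpha x\rangle=-2\alpha V(x)\le-\epsilon_1V(x)-H^2(x)\le\psi(V(x),W(e))-H^2(x).$$

Second, on the $j$th arc of the curve, take $x=\xi(t)$, $e=\xi(\tau_{j-1})-\xi(t)$ and $F=\dot\xi(t)$, with one-sided derivatives at the endpoints. Since $x_2>0$, $e_2=-r_j\le0$ and $F_2=\dot r_j>0$, we have

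$$V(x)=v_j+\delta^2\xi_2^2,\qquad \langle\nabla V(x),F\rangle=\dot v_j+2\delta^2\xi_2\dot\xi_2,\qquad H(x)=a_j\sqrt{V(x)},$$

$$W^2(e)=r_j^2+\delta^2e_1^2,\qquad W^2(-F)=\dot r_j^2+\delta^2\dot\xi_1^2 .$$

The curve does not depend on $\delta$. By (B.4) and compactness, (B.5) thus holds strictly on the first $J$ closed arcs for all sufficiently small $\delta$. By homogeneity, it then holds strictly on all arcs of the extended curve.

As $\delta\to0$, the ratio $V(\xi(\tau_J))/V(\xi(0))$ tends to $R^2$. We fix $\delta$ so small that, in addition, this ratio exceeds $\exp(\sum_jc(T_j)-\zeta)$.

*Step 5: the plant.* In the space of pairs $(x,u)$, consider the compact sets

$$\Gamma_j=\{(\xi(t),\xi(\tau_{j-1})):\tau_{j-1}\le t\le\tau_j\}.$$

The coordinate $u_2$ is a positive constant on each $\Gamma_j$. These constants increase strictly with $j$, and they tend to infinity if there are infinitely many arcs. The sets $\Gamma_j$ therefore have pairwise disjoint open neighborhoods $O_j$ that form a locally finite family and stay away from the origin.

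On the $j$th arc, $\dot\xi_2>0$. Hence $\dot\xi=F_j(\xi_2)$ on this arc for some smooth $F_j:\mathbb R\to\mathbb R^2$. By Step 4 and continuity, we can shrink $O_j$ so that $F_j(x_2)$ satisfies (B.5) on $O_j$ with $e=u-x$.

Choose smooth functions $\chi_j$ with values in $[0,1]$ that equal one on $\Gamma_j$ and have compact support in $O_j$. Define

$$f_p(x,u)=-\alpha x+\sum_j\chi_j(x,u)\big(F_j(x_2)+\alpha x\big),\qquad \kappa(x)=x.$$

Then $f_p$ is smooth and $f_p(0,0)=0$. At every point, $f(x,e)=f_p(x,x+e)$ is a convex combination of vectors that satisfy (B.5). The system therefore belongs to $\Sigma(\mathcal D)$. By construction, its solution from $x_0=\xi(0)$ is $\xi$. This proves both claims. ∎

## Appendix C. Proof of Theorem 4

We abbreviate $\mu=\mu(h)$.

*Statement 1.* We show that the gaps of admissible sequences have a common bound $\bar l$, and that there is a constant $C_0$ with

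$$\sum_{j=1}^J\big(c(l_jh)-\mu l_jh\big)\le C_0 \tag{C.1}$$

for all $J$ and all admissible sequences. Then (8) gives $V(x(\tau_J))\le e^{C_0+\mu\tau_J}V(x_0)$. Together with (9), this yields (13) with

$$M=\exp\big(C_0+(k_0+|\mu|)\bar lh\big).$$

For $\mu<0$, uniform global asymptotic stability follows from the $\mathcal K_\infty$ bounds on $V$ and $W$.

For a graph, the labels are bounded. The edges of any finite walk can be partitioned into simple cycles and a path with fewer edges than the graph has nodes. Each cycle contributes at most zero to (C.1), and the contribution of the path is bounded.

For the three constraint types, we cut $\nu$ into blocks, each beginning with a success.

- For $\binom nm$, cut before every $n$th success, starting at slot zero. The $m$ slots after a success contain at least $n$ successes. Hence every block has $n$ successes and length at most $m$.
- For $\left\langle{n\atop m}\right\rangle$, cut before every slot at which $n$ consecutive successes begin. At most $m-n$ slots precede the first cut, and successive cuts are at most $m-n+1$ slots apart. A block either has no loss, or begins with $n$ successes and has at most $m-2n+1$ losses.
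- For $\overline{\left\langle{n\atop m}\right\rangle}$, cut before every success. Each block has one success and at most $n-1$ losses.

In all cases, a block has length $S\le m$, and its number $\ell$ of losses satisfies $\ell\le w$ and $\ell/S\le w/(p+w)$. We can take $\bar l=m$.

If $w=0$, then $\mu=c(h)/h$ and every complete block contributes zero to (C.1). If $w\ge1$, let

$$s=\frac{c((w+1)h)-c(h)}{w}.$$

Convexity of $c$ and $c(0)=0$ give $s\ge c(h)$, as well as $c(lh)\le c(h)+(l-1)s$ for $1\le l\le w+1$. The sum of $c(l_jh)$ over a block is therefore at most

$$(S-\ell)c(h)+\ell s\le S\,\frac{p\,c(h)+ws}{p+w}=\mu Sh.$$

Thus complete blocks contribute at most zero to (C.1). The initial segment and the last incomplete block contain at most $2m$ slots in total, so (C.1) follows.

*Statements 2 and 3.* There is a periodic admissible sequence whose gaps satisfy $\sum c(l_jh)=\mu\sum l_jh$ over one period. For a graph, repeat a maximizing cycle in (12). For the three constraint types, repeat $p$ successes followed by $w$ losses. One period then has $p-1$ gaps equal to $1$ and one gap equal to $w+1$, as in (11).

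This sequence clearly satisfies the first and third constraint types. For the second type, either it has no losses, or a run of $n$ successes begins every $m-n+1$ slots. Every window of length $m$ then contains such a run.

Suppose that (13) held throughout $\Sigma(\mathcal D)$ with an exponent $\mu'<\mu$. Apply Proposition 3 with $\zeta=1$ to any whole number of periods, of total duration $t$. It gives $e^{\mu t-1}\le Me^{\mu't}$, which is false for large $t$. This proves statement 2.

If $\mu>0$, the second claim of Proposition 3, applied to one period, proves statement 3.

*The threshold.* By (11) or (12), the function $h\mapsto h\mu(h)$ is convex and tends to zero as $h\to0$. For small $T$, case (a) of Appendix A gives $c(T)=-\epsilon_1T$, so this function is negative for small $h$. Since $c(T)\ge\bar\lambda T-\Phi(\bar\lambda)$ and $\bar\lambda>0$, it is positive for large $h$. By convexity, it has exactly one positive zero $h^*$, is negative on $(0,h^*)$, and is positive on $(h^*,\infty)$. ∎
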